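# Kernel Reinforcement Learning at the Rate of Regression: Minimax Regret in Polynomial Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study episodic reinforcement learning (RL) in the kernel model of Yang, Jin, Wang, Wang and Jordan (2020). There are finitely many actions, an adaptive adversary picks the initial states, and Bellman backups lie in a ball of a reproducing kernel Hilbert space. Let $d_T$ be the regularization level at which the information gain of $T$ points equals the regularizer. For every bounded kernel and every $\theta>0$, we give a polynomial-time algorithm whose regret over $T$ episodes is at most $T^{\theta}\sqrt{Td_T}$, plus a term polynomial in the horizon, the number of actions and the norm bound. We prove a lower bound of order $\sqrt{Td_T/\log T}$ for every kernel that satisfies a mild nondegeneracy condition. This determines the minimax regret, kernel by kernel, up to a factor $T^{o(1)}$. No eigenvalue decay is assumed and no covering number appears in the bound. Since $d_T\le\sqrt T$, the minimax exponent never exceeds $3/4$, including for neural tangent kernels in any input dimension.

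## 1 Introduction

Kernel methods are a standard model of nonlinear function approximation. In supervised learning, a function of bounded norm in a reproducing kernel Hilbert space (RKHS) can be learned in polynomial time. The rate adapts to the kernel and remains polynomial in any dimension.

The theory for RL is less complete. Yang et al. (2020) analyzed an optimistic value iteration algorithm, KOVI, and its neural counterpart. Their regret bound has order $\sqrt{T\Gamma(\Gamma+\log N_\infty)}$, where $\Gamma$ is the information gain and $N_\infty$ is a covering number of the optimistic value functions. It is sublinear only when the spectrum decays quickly. Vakili (2024) asked whether no-regret learning is possible in general, and at what rate. Hu and Simchi-Levi (2026) found the rate for Sobolev kernels, with an algorithm that searches a version space of value functions. This leaves the following question.

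> *For a given kernel, what is the best possible regret, and can it be attained in polynomial time?*

We answer both parts for finite action sets, up to a factor $T^{o(1)}$. The regret is $\sqrt{Td_T}$, where $d_T$ solves $\Gamma(T,\lambda)=\lambda$. Per episode this is $\sqrt{d_T/T}$, the usual error bound for kernel ridge regression. Thus exploration, temporal dependence and adversarial initial states do not change the exponent of $T$.

| kernel | KOVI bound | bandit rate $\sqrt{T\Gamma}$ | this paper |
|---|---|---|---|
| general | $\sqrt{T\Gamma(\Gamma+\log N_\infty)}$ | $\sqrt{T\Gamma}$ | $\sqrt{Td_T}$ |
| Matérn-$\nu$, state dimension $d$ | at least $T^{\frac{2\nu+3d}{4\nu+2d}}$ | $T^{\frac{\nu+d}{2\nu+d}}$ | $T^{\frac{2\nu+3d}{4\nu+4d}}$ |
| worst bounded kernel | trivial | trivial | $T^{3/4}$ |

*Table 1: Dependence on $T$, up to factors $T^{o(1)}$. Here $\Gamma=\Gamma(T,1)$, and $d_T\le\max\{1,\Gamma\}$. Theorem 4.2 matches the last column.*

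The proof rests on three ideas.

1. Bellman closure forces each transition operator to be Hilbert–Schmidt. A few random actions therefore produce dynamics of very low approximate rank, even if the kernel has no spectral decay. Our bonus measures the novelty of the *expected future* feature, which lies in this low-dimensional space.
2. Low rank lets most value functions stay frozen, apart from a few refreshes. The first few steps are exposed to the adversary and cannot be frozen. There we follow a moving target by regressing on its increments.
3. An explorer with coarse accuracy can be composed with itself to reach fine accuracy. This makes exploration cheap enough for the optimal rate.

**Related Work.** Chowdhury and Oliveira (2023) remove the covering number under an additional optimistic closure assumption. Maran et al. (2024) prove sublinear regret for Matérn kernels, and point out a gap in an earlier claim of the bandit rate by Vakili and Olkhovskaya (2023).

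The closest result is that of Hu and Simchi-Levi (2026). They allow continuous actions and lose only logarithmic factors, and our Matérn exponent is theirs with the action dimension set to zero. Their method uses local polynomials and bounded transition densities, and we know of no polynomial-time implementation. Our upper bound covers every bounded kernel, needs no densities, and is computationally efficient.

Long and Han (2021) show that kernel RL can suffer from the curse of dimensionality when only the reward lies in the RKHS. Golowich, Moitra and Rohatgi (2024) learn $\ell_1$-bounded linear MDPs in polynomial time, with sample complexity polylogarithmic in the dimension. Their guarantee concerns the final policy rather than sharp regret. For horizon one, the reduction from bandits to regression and the exponent $3/4$ are known (Abe and Long, 1999; Foster and Rakhlin, 2020).

We borrow several tools. Levels of accuracy go back to Auer (2002), planning to reach unknown states to Kearns and Singh (2002), and rare updates to Abbasi-Yadkori et al. (2011). Bounding errors through an earlier step is standard for low-rank MDPs (Agarwal et al., 2020). Barycentric spanners (Awerbuch and Kleinberg, 2008) were used for policy covers by Mhammedi et al. (2023). Our decomposition of a moving target is the dyadic device of Rademacher and Menshov.

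## 2 Background

### 2.1 Episodic Markov Decision Processes

The MDP has a measurable state space $\mathcal S$, a set $\mathcal A$ of $A\ge2$ actions, and horizon $H$. Its transition kernels $\mathbb P_h$ and rewards $r_h:\mathcal Z\to[0,1]$ are unknown, where $\mathcal Z=\mathcal S\times\mathcal A$. We write $z_h=(x_h,a_h)$.

In episode $t$ the agent chooses a policy $\pi^t$, which may be randomized and history dependent. An adversary who has seen all earlier episodes chooses $x_1^t$. With $V_1^\pi$ the expected total reward and $V_1^\star=\sup_\pi V_1^\pi$,
$$\mathrm{Regret}(T)=\sum_{t=1}^T\big[V_1^\star(x_1^t)-V_1^{\pi^t}(x_1^t)\big].$$
We write $\mathbb E_t$ for expectation given the earlier episodes and $x_1^t$. It averages over the agent's random choices in episode $t$.

### 2.2 Reproducing Kernel Hilbert Spaces

Let $K$ be a known measurable kernel on $\mathcal Z$ with $K(z,z)\le1$. Let $\mathcal H$ be its RKHS, assumed separable, and let $\phi$ be its feature map. Our only structural condition is Assumption 4.1 of Yang et al. (2020).

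**Assumption 2.1.** For a known $R\ge1$, every $h$ and every measurable $V:\mathcal S\to[0,H]$, we have $\|r_h+\mathbb P_hV\|_{\mathcal H}\le RH$.

Put $\mathbb B_hV=r_h/H+\mathbb P_hV$. Then $\|\mathbb B_hV\|_{\mathcal H}\le R$ whenever $0\le V\le1$. Splitting a bounded $v$ into its positive and negative parts gives
$$\|\mathbb P_hv\|_{\mathcal H}\le2R\|v\|_\infty.\tag{2.1}$$

Let $\Gamma(T,\lambda)$ be the supremum of $\frac12\log\det(I+G/\lambda)$ over Gram matrices $G$ of $T$ points, with repetitions allowed. Define
$$d_T=\min\{\lambda\ge1:\Gamma(T,\lambda)\le\lambda\}.$$
Since $\Gamma(T,\lambda)\le T/(2\lambda)$, we always have $d_T\le\sqrt T$.

## 3 Kernel Lookahead Value Iteration

The algorithm, KLVI, takes a number $\lambda\in[d_T,\sqrt T]$ and an integer $J$ larger than an absolute constant. Set
$$k=J^2,\quad \ell=k+1,\quad q=T^{-1/J},\quad D=k\lceil9R^2T^{4/k}\rceil,\quad \epsilon=\sqrt{\lambda/T},\quad\Delta_j=\epsilon^{j/J}.$$

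### 3.1 Menus and Lookahead Features

A *menu* $\mathcal M$ assigns a nonempty set of actions $\mathcal M_h(x)$ to each step and state. A policy is *admissible* if it takes only these actions. Let $\kappa$ be the policy that is uniform on the menu, and define
$$\psi_h(z)=\mathbb E_\kappa[\phi(z_{h+k})\mid z_h=z],\qquad \mathbb L_hu(z)=\mathbb E_\kappa[u(z_{h+\ell})\mid z_h=z].$$
We often use *domination*: over any $n$ consecutive actions, the trajectory law of an admissible policy is at most $A^n$ times that of $\kappa$.

### 3.2 Lazy Learners

A *lazy learner* has an entry step $i$ and a menu that is fixed on steps $h\ge i$ throughout its life. At the start of each episode, the agent decides whether the learner is *active*. From step $i$, the learner's policy draws $\sigma$ uniformly from $\{i,\dots,H\}$, follows an admissible *base policy* through step $\sigma$, and then follows $\kappa$. An active episode is added to the data set $\mathcal D_h$ for every $h\ge\sigma$. Define
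$$\hat\mu_{t,h}(u)=\sum_{s\le t}\mathbf 1\{s\in\mathcal D_h\}u(z_h^s),\qquad \mu_{t,h}(u)=\sum_{s\le t}\mathbb E_s\big[\mathbf 1\{s\in\mathcal D_h\}u(z_h^s)\big].$$

The *fit* of scalar or $\mathcal H$-valued labels $y^s$ is the function $W\phi$ that minimizes $\sum_{s\in\mathcal D_h}\|y^s-W\phi(z_h^s)\|^2$ subject to $\|W\|_{\rm HS}\le3R$. Ties are broken by least norm.

The learner holds frozen predictors at the steps $h\ge i+\ell$. It computes them at birth, and recomputes all of them from its data at each *refresh*. The episodes between refreshes form a *block*.

After each episode it runs the *fit test*. For each frozen predictor $f$, it computes the current fit $\tilde f$ with the same labeling rule, and it refreshes if
$$\hat\mu_{t,h}(\|f-\tilde f\|^2)>q^{-6}\lambda.\tag{3.1}$$

### 3.3 Explorers

An *explorer* is a lazy learner with a budget $\beta\ge q^{-12}\lambda$. At a refresh it sets $\tilde V_{H+1}=0$ and does the following for $h=H,\dots,i+\ell$.

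1. If $h>H-\ell$, set $g_h=0$ and go to item 4. Otherwise fit the labels $\phi(z_{h+k})$. Project the fit onto the top $D$ principal directions of its uncentered values on $\mathcal D_h$. Call this subspace $\hat E$, and freeze the projected predictor $\hat\psi_h$.
2. In orthonormal coordinates on $\hat E$, form the polytope
$$\mathcal K=\Big\{w\in\hat E:\ \|w\|_\infty\le2R/q,\ \ \hat\mu_{t,h}\big((|\langle w,\hat\psi_h\rangle|-q)_+\big)\le3\beta\Big\}.$$
Find $w_1,\dots,w_D\in\mathcal K$ such that every $w\in\mathcal K$ is a combination of them with coefficients in $[-2,2]$. This takes $O(D^2\log D)$ linear programs (Awerbuch and Kleinberg, 2008).
3. With $f_n=\langle w_n,\hat\psi_h\rangle$, define the bonus $g_h=\min\{1,\sum_{n=1}^D(|f_n|-5Dq)_+\}$.
4. Freeze the fit $f_0$ of the labels $\tilde V_{h+1}(x_{h+1})$. Set $\tilde Q_h=g_h+(1-g_h)\,\mathrm{clip}_{[0,1]}(f_0)$ and $\tilde V_h(x)=\max_{a\in\mathcal M_h(x)}\tilde Q_h(x,a)$.

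The base policy is $\kappa$ before step $i+\ell$. From then on it is greedy for $\tilde Q$ within the menu. Besides (3.1), an explorer refreshes when $\hat\mu_{t,h}(g_h)>25D^2\beta$ for some $h$. We call this the *bonus test*.

### 3.4 Trackers

A *tracker* at step $h$ is given a function $V_t:\mathcal S\to[0,1]$ before each episode $t$, and must predict $\mathbb B_hV_t$. It is fed the transitions of some episodes.

Let $2^{l(s)}$ be the largest power of two dividing $s$. With $V_0=0$, put
$$U_s=V_s-V_{s-2^{l(s)}},\qquad \mathrm{var}(V)=\sum_{s=1}^T\|U_s\|_\infty^2.$$
The *window* of $s$ is $[s,s+2^{l(s)})$. By the binary expansion of $t$, the function $V_t$ is the sum of the $U_s$ whose windows contain $t$. There is at most one such $s$ for each value of $l(s)$.

In each window the tracker runs a new kernel ridge regression, with regularizer $\lambda$ and labels $U_s(x_{h+1})$. One further ridge regression, with labels $r_h/H$, runs throughout. The prediction $f_t$ is the sum of the current estimates of the running regressions.

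### 3.5 The Full Algorithm

Let $Q^0=0$ and $V^0=0$. Level $j\in[J]$ maintains predictors $f_h^j$ of $\mathbb B_hV^j_{h+1}$, where $V^j_{H+1}=0$. We suppress the episode index. Let $Q_h^j(z)$ be the point nearest to $f_h^j(z)$ in
$$\big\{y:\ |y-Q_h^{j-1}(z)|\le(H-h+1)\Delta_{j-1},\ \ 0\le y\le(H-h+1)/H\big\}.\tag{3.2}$$
Set
$$V_h^j=\max_{a\in\mathcal A}Q_h^j(\cdot,a),\qquad \mathrm{gap}_h^j=V_h^j-Q_h^j,\qquad\mathcal M_h^{j+1}(x)=\{a:\mathrm{gap}_h^j(x,a)\le9H^2\Delta_j\}.$$
In particular, $\mathcal M^1$ contains all actions. Level $j$ uses the menu $\mathcal M^j$ and has three kinds of components.

- **Trackers** supply $f_h^j$ for $h\le j\ell$.
- A **value learner** supplies $f_h^j$ for $h>j\ell$. It is a lazy learner with entry step $(j-1)\ell+1$, whose base policy is the policy $\rho^J$ defined below. At a refresh it fits the labels $r_h/H+V^j_{h+1}(x_{h+1})$ for $h=H,\dots,j\ell+1$.
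- **Explorers** are indexed by $(m,i)$, with $m\in[J]$ and $j\ell<i\le H$. Explorer $(m,i)$ has entry step $i$ and budget $\beta_m=(H/q)^{J-m}q^{-12}\lambda$.

The level's exploration policies are defined recursively, starting from $\rho^0=\kappa$. The policy $\rho^m$ draws $i$ uniformly from $\{j\ell+1,\dots,H+1\}$ and follows $\rho^{m-1}$ before step $i$. If $i\le H$, it then follows the policy of explorer $(m,i)$. When $j\ell\ge H$, the level has only trackers and always plays $\kappa$.

> **Algorithm 1 (KLVI).** In each episode:
>
> 1. Select each task $(j,m)\in[J]\times\{0,\dots,J\}$ with probability $p_j=\epsilon/(J(J+1)\Delta_{j-1})$. With the remaining probability, act greedily for $Q^J$.
> 2. In task $(j,0)$, play level $j$'s policy $\kappa$ before the entry step of its value learner, and activate that learner. Feed the episode to level $j$'s trackers.
> 3. In task $(j,m)$ with $m\ge1$, play level $j$'s policy $\rho^m$. Only the explorer $(m,i)$ that it draws is active.
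> 4. For $j=1,\dots,J$: if the value learner of level $j-1$ was just refreshed or replaced, replace all lazy learners of level $j$ by new ones with no data. Otherwise run their tests. Then update the trackers, from the last step to the first.

Item 4 ensures that $Q_h^{j-1}$ and $\mathcal M_h^j$ are fixed for $h>(j-1)\ell$ during the life of level $j$'s lazy learners.

All functions are finite kernel expansions combined with elementary operations. They are computed by norm-constrained least squares, eigendecompositions and linear programs of polynomial size. Ignoring numerical precision, KLVI therefore uses $\mathrm{poly}(T,A,H,R,J)$ operations and kernel evaluations.

## 4 Main Results

### 4.1 Regret of KLVI

**Theorem 4.1.** There is an absolute constant $C$ with the following property. Let Assumption 2.1 hold, let $\theta\in(0,1)$, and run KLVI with $J=\lceil C/\theta\rceil$ and $\lambda\in[d_T,\sqrt T]$. Against any adaptive choice of initial states, with probability at least $1-1/T$,
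$$\mathrm{Regret}(T)\le T^{\theta}\sqrt{T\lambda}+(AHR/\theta)^{O(1/\theta^4)}.$$

The choice $\lambda=\sqrt T$ needs no knowledge of the spectrum and gives leading term $T^{3/4+\theta}$. The choice $\lambda=d_T$ cannot be improved by a power of $T$, as we show next.

Call $K$ *nondegenerate* if $\mathcal H$ contains the constants, contains a function that depends on the state, and is closed under multiplication by $\mathbf 1\{a=a_0\}$ for each action $a_0$. Constants are already required by (2.1). The last condition excludes kernels that ignore the action, for which the regret is zero. An example is $\frac12(1+K_0(x,x'))\mathbf 1\{a=a'\}$, for any nonconstant state kernel $K_0$ bounded by one.

**Theorem 4.2.** For each nondegenerate $K$ there are $c,R_0>0$ such that the following holds for all $H\ge2$, $R\ge R_0$ and sufficiently large $T$. Every algorithm has expected regret at least $c\sqrt{Td_T/\log T}$ on some MDP that satisfies Assumption 2.1 and has i.i.d. initial states.

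Taking $\theta=(\log T)^{-1/5}$ in Theorem 4.1 gives the characterization.

**Corollary 4.3.** Fix a nondegenerate kernel, $H\ge2$ and $R\ge R_0$. The minimax expected regret is $T^{o(1)}\sqrt{Td_T}$, and it is attained in polynomial time.

Suppose that $\Gamma(T,\lambda)=\tilde O((T/\lambda)^{1/\gamma})$. This holds for eigenvalues $O(n^{-\gamma})$ with uniformly bounded eigenfunctions (Vakili et al., 2021). Then $d_T=\tilde O(T^{1/(\gamma+1)})$, and the regret exponent is at most $(\gamma+2)/(2\gamma+2)$. The Matérn row of Table 1 is the case $\gamma=1+2\nu/d$. Taking $K_0(x,x')=\mathbf 1\{x=x'\}$ on the integers gives $d_T\asymp\sqrt T$, so the exponent $3/4$ is attained.

### 4.2 The Neural Setting

In the neural model of Yang et al. (2020), $\mathcal Z$ lies on the unit sphere of $\mathbb R^d$. Every backup has the form $\mathbb E_w[\mathrm{act}'(w^\top z)\,z^\top\alpha(w)]$, where $w$ is Gaussian and $\|\alpha(w)\|\le R_QH/\sqrt d$. Such a function has norm at most $R_QH$ in the RKHS of the neural tangent kernel. For ReLU, that kernel is $\langle z,z'\rangle(\pi-\arccos\langle z,z'\rangle)/(2\pi)$. Theorem 4.1 gives the following.

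**Corollary 4.4.** In this model with ReLU activation, let $R=\max\{1,R_Q\}$. With probability at least $1-1/T$, KLVI has regret at most $T^{3/4+\theta}+(AHR/\theta)^{O(1/\theta^4)}$, for every $d$.

No spectral assumption is needed. Here KLVI evaluates the tangent kernel directly and does not train a finite network.

## 5 Proofs of the Main Results

Supporting lemmas are proved in Appendix A, using the auxiliary results of Appendix B.

### 5.1 Proof of Theorem 4.1

If $T<(AHRJ)^{k\ell}$, the trivial bound $HT$ suffices, so assume otherwise. Put $\Xi=T^{1/k}$, and write $a\lesssim b$ if $a\le\Xi^cb$ for an absolute constant $c$. Since $\log T\le k\ell\,\Xi^{1/\ell}$,
$$(AHRJ)^\ell\lesssim1,\qquad(\log T)^\ell\lesssim1,\qquad D\lesssim1.$$
As $J$ is large, **$1/q=\Xi^J$ exceeds every factor hidden by $\lesssim$**. We also have $q\le\Delta_j/\Delta_{j-1}\le1/2$.

We apply Lemmas B.4 and B.5 conditionally on the history at the birth of the learner, block or window concerned. Each use takes $\delta=T^{-7}$, divided by the size of the net when there is a union bound over a net. There are at most $T^5$ uses, so all hold together with probability at least $1-1/T$. We work on this event.

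For episode $t$, define
$$u_h^j=\min\big\{1,(|f_h^j-\mathbb B_hV_{h+1}^j|-\Delta_j)_+\big\},\qquad X_{t,h}^j=\sup_\pi\mathbb E_\pi[u_h^j(z_h)\mid x_1^t],$$
where $\pi$ ranges over $\mathcal M^j$-admissible policies. Note that
$$u_h^j\le\min\{1,(f_h^j-\mathbb B_hV_{h+1}^j)^2\}/\Delta_j.\tag{5.1}$$

**Lemma 5.1 (Regret Decomposition).** $\mathrm{Regret}(T)\le22H^4T\epsilon+2H\sum_{t,j,h}X_{t,h}^j$.

The next two lemmas control errors on the data. For a predictor, let $\mathrm{err}(z)$ be its distance at $z$ from the conditional mean of its label.

**Lemma 5.2 (Lazy Learning).** A lazy learner's fit test fires $\lesssim1$ times. At any time $t$ up to the end of its block, a frozen predictor at step $h$ satisfies
$$\hat\mu_{t,h}(\mathrm{err}^2)+\mu_{t,h}(\mathrm{err}^2)\lesssim q^{-6}\lambda.$$

**Lemma 5.3 (Tracking).** For some $G=O(R^2\log^3T)$, every tracker satisfies $\mathrm{var}(f)\le G(1+\mathrm{var}(V))$ and
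$$\sum_t\mathbb E_t\big[\mathbf 1_{\rm fed}\min\{1,(f_t-\mathbb B_hV_t)^2(z_h^t)\}\big]\le\lambda G(1+\mathrm{var}(V)).$$

The last lemma transfers such bounds from the data to all admissible policies.

**Lemma 5.4 (Online Policy Cover).** Consider one life of level $j$'s lazy learners. Simultaneously for all $t$ in that life, all $h>j\ell$ and all measurable $u:\mathcal Z\to[0,1]$,
$$p_j\sum_{s\le t}\sup_\pi\mathbb E_\pi[u(z_h)\mid x_1^s]\le\Xi^{O(J)}\Big(p_j\sum_{s\le t}\mathbb E_{\rho_s^J}[u(z_h)\mid x_1^s]+q^{-12}\lambda\Big).$$
The sums run over that life, and $\pi$ is $\mathcal M^j$-admissible in episode $s$.

We claim that for all $j$ and $h$,
$$\sum_tX_{t,h}^j\le\frac{\Xi^{O(J)}q^{-12}\lambda}{p_j\Delta_j}.\tag{5.2}$$

*Steps $h>j\ell$.* Each block of the value learner of level $j-1$ is one life at level $j$. By Lemma 5.2 and induction on $j$, the value learners of level $j$ have $\Xi^{O(J)}$ blocks in total.

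Within a block, $u=u_h^j$ is a fixed function. Let $t$ be the block's last episode. The value learner is active with $\sigma=h$ with probability at least $p_j/H$. So (5.1) and Lemma 5.2 give
$$p_j\sum_{s\le t}\mathbb E_{\rho^J_s}[u(z_h)\mid x_1^s]\le H\mu_{t,h}(u)\lesssim q^{-6}\lambda/\Delta_j.$$
Apply Lemma 5.4 and sum over blocks to get (5.2).

*Steps $h\le j\ell$.* Let $v_{j,h}=1+\mathrm{var}(Q_h^j)$, with $Q^j_{H+1}=0$. A single change of a function affects $O(\log T)$ of its dyadic increments. Hence $v_{j,h}\le\Xi^{O(J)}$ whenever $h>j\ell$. For $h\le j\ell$, the projection (3.2) is 1-Lipschitz in each of $f^j_h$ and $Q_h^{j-1}$. Lemma 5.3 then yields
$$v_{j,h}\le O(G)\,(v_{j,h+1}+v_{j-1,h}).$$
This recursion has depth at most $J\ell+J$, and $O(G)^\ell\lesssim1$. Thus every $v_{j,h}$ is at most $\Xi^{O(J)}$.

Task $(j,0)$ plays $\kappa$ through step $j\ell$. Domination costs $A^{j\ell}\le\Xi^J$, so (5.2) follows from (5.1) and Lemma 5.3.

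Finally, $p_j\Delta_j\ge\epsilon q/(J(J+1))$ and $\lambda/\epsilon=T\epsilon=\sqrt{T\lambda}$. Lemma 5.1 and (5.2) give $\mathrm{Regret}(T)\le T^{O(1/J)}\sqrt{T\lambda}$. ∎

### 5.2 Proof of Theorem 4.2

For large $T$ we have $\lambda:=d_T>1$, so $\Gamma(T,\lambda)=\lambda$ by continuity. Choose $T$ points whose Gram matrix satisfies $\det(I+G/\lambda)\ge e^{3\lambda/2}$. Put $\eta=\lambda^2/T$. Let $S\subseteq[T]$ maximize $\det(G_S)\eta^{-|S|}$, and let $F$ be the maximum. Expanding in principal minors,
$$e^{3\lambda/2}\le\sum_{S'}\det(G_{S'})\lambda^{-|S'|}\le F(1+\eta/\lambda)^T\le Fe^\lambda.$$
Since $F\le T^{|S|}$, we get $|S|\ge\lambda/(2\log T)$. By maximality, each feature in $S$ has squared distance at least $\eta$ from the span of the others.

Keep $n=\lceil\lambda/(2A\log T)\rceil\le\lambda$ points $(x^i,a_0)$ of $S$ that share an action. The inverse of their Gram matrix has trace at most $n/\eta$. Let $\varepsilon=\frac1{16}\sqrt{n/T}$. For uniform $\tau\in\{\pm1\}^n$, let $f_\tau$ be the least-norm function with $f_\tau(x^i,a_0)=\varepsilon\tau_i$. Then
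$$\mathbb E\|f_\tau\|_{\mathcal H}^2\le\varepsilon^2n/\eta\le1/256.$$
So with probability at least $63/64$ we have $\|f_\tau\|_{\mathcal H}\le1/2$. Call such $\tau$ valid.

By nondegeneracy there is $f$ with $\|f\|_{\mathcal H}\le1/2$ and $\gamma_0:=f(x^+,a_1)-f(x^-,a_1)>0$ for some $x^\pm$ and $a_1$. Define an MDP as follows.

- The initial state is uniform on $\{x^i\}$.
- The first transition goes to $x^+$ with probability $\frac12+f_\tau(x,a)\mathbf 1\{a=a_0\}$, and otherwise to $x^-$.
- The reward $r_2$ is $(\frac12+f)\mathbf 1\{a=a_1\}$. All other rewards vanish, and later transitions go to a fixed state.

Multiplication by an action indicator is bounded on $\mathcal H$, by the closed graph theorem. Hence valid $\tau$ satisfy Assumption 2.1 with some $R_0$ depending only on $K$.

The interaction uses first transitions only from the states $x^i$, so its law is defined for every $\tau$. Flipping $\tau_i$ changes this law by Kullback–Leibler divergence at most $16\varepsilon^2T/n=1/16$, hence by total variation at most $1/4$. Under uniform $\tau$, the first action in each episode is therefore suboptimal with probability at least $3/8$. Each such mistake costs $\gamma_0\varepsilon$. Discarding the invalid $\tau$ leaves a valid one with expected regret at least $(\frac38-\frac1{64})\gamma_0\varepsilon T$. ∎

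## 6 Conclusions

Under Bellman closure and with finitely many actions, kernel RL has regret $T^{o(1)}\sqrt{Td_T}$. This rate is optimal for each nondegenerate kernel, and it is attainable in polynomial time against adaptive initial states.

The result settles the exponent of $T$ only. The additive polynomial has large degree, and KLVI is not meant to be practical. When $d_T$ is polylogarithmic, earlier bounds have smaller lower-order factors. The sharp dependence on $H$, $A$ and $R$ remains open, as does a characterization for general kernels with continuous actions.

## A Proofs of the Supporting Lemmas

### A.1 Proof of Lemma 5.1

Fix an episode. Put $X=\sum_{j,h}X_{t,h}^j$ and $e_h^j=Q_h^j-\mathbb B_hV_{h+1}^j$. By (3.2),
$$|\mathbb B_hV^j_{h+1}-Q_h^{j-1}|\le|e_h^{j-1}|+(H-h)\Delta_{j-1}.$$
Both functions on the left lie in $[0,(H-h+1)/H]$. So $\mathbb B_hV^j_{h+1}$ is within $(|e_h^{j-1}|-\Delta_{j-1})_+$ of the interval (3.2). Projection is nonexpansive and $|e_h^0|\le\Delta_0$, so induction gives
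$$|e_h^j|\le\Delta_j+\sum_{n\le j}u_h^n.\tag{A.1}$$
Also, $|\mathrm{gap}_h^j-\mathrm{gap}_h^{j-1}|\le2H\Delta_{j-1}$ implies $\mathcal M^{j+1}\subseteq\mathcal M^j$.

For every policy $\pi$, telescoping gives
$$V_1^j-V_1^\pi/H=\mathbb E_\pi\sum_h(\mathrm{gap}_h^j+e_h^j)(z_h).\tag{A.2}$$
If $\pi$ is $\mathcal M^{j+1}$-admissible, this is at most $10H^3\Delta_j+X$.

Next let $j\ge1$ and take any trajectory. Let $i\le j$ be the largest index such that the trajectory stays in $\mathcal M^i$. We claim that
$$-\sum_h(\mathrm{gap}_h^j+e_h^j)(z_h)\le H\Delta_j+\sum_h\sum_{n\le i}u_h^n(z_h).$$
For $i=j$ this follows from (A.1). For $i<j$ we have $|Q^j-Q^i|\le2H\Delta_i$, and so $|e_h^j|\le5H\Delta_i+\sum_{n\le i}u_h^n$. At some step $\mathrm{gap}^i>9H^2\Delta_i$, and there $\mathrm{gap}^j>5H^2\Delta_i$. The claim follows.

Take expectations under an optimal policy. The term $u^n_h$ is counted only on trajectories that stay in $\mathcal M^n$. Its contribution is at most $X^n_{t,h}$, by comparison with the admissible policy that copies the optimal one until it would leave the menu. By (A.2), $V_1^\star/H-V_1^j\le H\Delta_j+X$.

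Thus an $\mathcal M^{j+1}$-admissible policy loses at most $11H^4\Delta_j+2HX$. This also holds trivially for $j=0$. Average over the tasks, using $\sum_j(J+1)p_j\Delta_{j-1}=\epsilon=\Delta_J$. ∎

### A.2 Proof of Lemma 5.2

**Step I: every fit is accurate on its data.** We show that at all times, and for all labels the learner can use,
$$\hat\mu_{t,h}(\mathrm{err}^2)\lesssim q^{-4}\lambda.\tag{A.3}$$
For feature labels, and at $h=H$, the labeling rule is fixed and Lemma B.5(a) applies. Every other label is built from a function
$$V(x)=\max_aF\big(x,a;f_0(x,a),\dots,f_D(x,a)\big),\qquad\|f_n\|_{\mathcal H}\le q^{-2}.$$
Here $F$ is fixed at the learner's birth, takes values in $[0,1]$, and is 1-Lipschitz in each $f_n$. For an explorer, we set $F=0$ off the menu and note that $\|f_n\|_{\mathcal H}\le6R^2\sqrt D/q$.

We first find one distribution that dominates all laws of $x_{h+1}$. Project the vectors $\psi_{h+1-\ell}(z)$ onto the subspace of Lemma B.2. Choose $z^1,\dots,z^D$ whose projections span all the others with coefficients in $[-2,2]$. A basis with at least half the largest possible determinant has this property. For $0\le u\le1$,
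$$\mathbb L_{h+1-\ell}u\le2\sum_n\mathbb L_{h+1-\ell}u(z^n)+6DRT^{-2}.$$
Let $\nu$ be the law of $(x_{h+1},a)$ when we run $\kappa$ from a uniformly chosen $z^n$ and draw $a$ uniformly from $\mathcal A$. By domination, every $f$ with $\|f\|_{\mathcal H}\le2$ satisfies
$$\mathbb E_s\Big[\mathbf 1_{\rm active}\sum_af(x_{h+1}^s,a)^2\Big]\lesssim\nu(f^2)+T^{-2}.\tag{A.4}$$

Let $\Sigma=\mathbb E_\nu\phi\phi^\top$. Take $T$ independent draws from $\nu$, and define $\omega_t$ as in the proof of Lemma B.5. Operator convexity of the inverse gives
$$T\operatorname{tr}\big(\Sigma(\lambda I+T\Sigma)^{-1}\big)\le\mathbb E\sum_t\omega_t\le4\lambda.$$
Hence at most $8\lambda$ eigenvalues of $\Sigma$ exceed $\lambda/T$. Take a $1/T$-net $\mathcal N$ of the unit ball of their eigenspace, with $|\mathcal N|\le(3T)^{8\lambda}$. Every $f$ in the unit ball of $\mathcal H$ has some $f'\in\mathcal N$ with $\nu((f-f')^2)\le2\lambda/T$.

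Given $V$, replace each $f_n$ by its approximation in $q^{-2}\mathcal N$, and call the result $V'$. By (A.4),
$$\sum_s\mathbb E_s[\mathbf 1_{\rm active}(V-V')^2(x_{h+1}^s)]\lesssim q^{-4}\lambda.$$
Lemma B.4, applied to $\mathbf 1_{\rm active}A^{-1}\sum_a\phi\phi^\top(x^s_{h+1},a)$, gives the same bound for the realized sum. Jensen's inequality, (2.1), and Lemma B.4 for the features in $\mathcal D_h$ give it for $\hat\mu_{t,h}((\mathbb P_hV-\mathbb P_hV')^2)$.

The possible $V'$ form a set fixed at birth, with log-cardinality $\lesssim\lambda$. By Lemma B.5(a), their fits have squared error $\lesssim\lambda$ on the data. Fitted values are the projection of the label vector onto a convex set, so they are 1-Lipschitz in the labels. The triangle inequality now proves (A.3).

The projected predictor $\hat\psi_h$ also satisfies (A.3) when it is frozen. Indeed, $\hat E$ approximates the fitted values at least as well as the subspace of Lemma B.2 does.

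**Step II: frozen predictors.** Until the test fires, (3.1) and (A.3) give $\hat\mu_{t,h}(\mathrm{err}^2)\lesssim q^{-6}\lambda$. The block's last episode adds at most $36R^2$. We have $\mathrm{err}=\|W\phi\|$ for some $W$ with $\|W\|_{\rm HS}\le6R$. So by Lemma B.4, each of $\hat\mu_{t,h}(\mathrm{err}^2)$ and $\mu_{t,h}(\mathrm{err}^2)$ is at most twice the other plus $O(R^2\log T)$. This proves the second assertion.

**Step III: counting refreshes.** Put $v_s=\mathbb E_s[\mathbf 1\{s\in\mathcal D_{h-\ell}\}\psi_{h-\ell}(z^s_{h-\ell})]$. For $0\le u\le1$, with $w_u$ as in Lemma B.2,
$$0\le\langle w_u,v_s\rangle\le\mathbb E_s[\mathbf 1\{s\in\mathcal D_h\}u(z_h^s)]\le HA^\ell\langle w_u,v_s\rangle.\tag{A.5}$$
The middle inequality holds because episodes in $\mathcal D_{h-\ell}$ continue with $\kappa$ and belong to $\mathcal D_h$. The last one uses domination, together with the fact that $z_{h-\ell}$ has the same law for every $\sigma\ge h-\ell$.

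Suppose the test at step $h$ ends the block $(a,b]$, and let $u=\mathrm{err}^2/(36R^2)$ for the predictor concerned. By (A.3), (3.1) and Step II,
$$\mu_{a,h}(u)\lesssim q^{-4}\lambda,\qquad q^{-6}\lambda\lesssim\mu_{b,h}(u).$$
By (A.5), the block is surprising in the sense of Lemma B.3, with $c=0$ and $\beta=q^{-5}\lambda$. So the test fires at most $2HD\log_2T$ times. ∎

### A.3 Proof of Lemma 5.3

Ridge regression is linear in its labels, and $U_s$ is known when its window opens. Apply Lemma B.5(b) to $U_s/\|U_s\|_\infty$, using (2.1). The regression for $s$ has cumulative squared error $O(R^2\lambda\log T)\|U_s\|_\infty^2$. The reward regression obeys the same bound with $1$ in place of $\|U_s\|_\infty$. Only $O(\log T)$ regressions run at once. Cauchy–Schwarz and the scalar case of Lemma B.4 give the error bound.

For the variation, let $f^{(l)}_t$ be the estimate of the running regression with $l(s)=l$, or zero if there is none. Fix $l'$. The pairs $(t-2^{l'},t)$ with $l(t)=l'$ are the endpoints of disjoint intervals.

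By Lemma B.5(b), the pairs inside the window of $s$ contribute $O(R^2\log T)\|U_s\|_\infty^2$ to $\mathrm{var}(f^{(l)})$. At most two pairs have exactly one endpoint in that window. The squared norms of the estimates at those endpoints obey the same bound. Summing over windows and over $l'$,
$$\mathrm{var}(f^{(l)})\le O(R^2\log^2T)\sum_{s:\,l(s)=l}\|U_s\|_\infty^2.$$
The reward regression is treated likewise. Cauchy–Schwarz over the $O(\log T)$ summands finishes the proof. ∎

### A.4 Proof of Lemma 5.4

For $u:\mathcal Z\to[0,1]$ placed at step $h$, write
$$V_i^u(x)=\sup_\pi\mathbb E_\pi[u(z_h)\mid x_i=x],$$
where $\pi$ is admissible. We first analyze a single explorer.

**Lemma A.1.** There is $L$ with $1\le L\lesssim1$ such that every explorer, with entry step $i$ and budget $\beta$, satisfies the following for all $t$, all $h\ge i$ and all $u$:
$$\sum_{s\le t}\mathbb E_s[\mathbf 1_{\rm active}\,u(z_h^s)]\le\beta\quad\Longrightarrow\quad\sum_{s\le t}\mathbb E_s\big[\mathbf 1_{\rm active}\,(V_i^u\mathbf 1\{V_i^u>Lq\})(x_i^s)\big]\le L\beta.$$

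*Proof.* If $h<i+2\ell$, then $V_i^u\le A^{2\ell}\mathbb E_\kappa[u(z_h)\mid x_i]$. The explorer plays $\kappa$ when $\sigma=i$, so the claim follows. We treat the remaining case in three steps.

**Step I: there are few blocks.** Suppose $\|w\|\lesssim1/q$. The inequality $(|y|-q)_+\le y^2/q$ and Lemma 5.2 show that, up to the end of the block,
$$\hat\mu_{t,h}\big((|\langle w,\hat\psi_h-\psi_h\rangle|-q)_+\big)\le\beta/2.\tag{A.6}$$
Suppose the bonus test at step $h$ ends the block $(a,b]$. Then $\hat\mu_{b,h}((|f_n|-5Dq)_+)>25D\beta$ for some $n$. Since $w_n\in\mathcal K$, (A.6) gives
$$\hat\mu_{a,h}\big((|\langle w_n,\psi_h\rangle|-2q)_+\big)\le4\beta,\qquad\hat\mu_{b,h}\big((|\langle w_n,\psi_h\rangle|-4Dq)_+\big)>20D\beta.$$
Apply Lemma B.3 to $v_s=\mathbf 1\{s\in\mathcal D_h\}\psi_h(z_h^s)$. Together with Lemma 5.2, it shows that there are $\lesssim1$ blocks.

**Step II: the bonus bounds the future.** Fix a block $(a,b]$. Let $B_h$ be the set where some frozen predictor at step $h$ has $\mathrm{err}>q^2$. Lemma 5.2 gives
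$$\mu_{b,h}(\mathbf 1_{B_h})\le q\beta.\tag{A.7}$$
Let $i+\ell\le h\le H-\ell$ and $\alpha\in\{1,1/q\}$. Suppose $0\le u\le1$ and $\mu_{a,h+\ell}(u)\le\beta/\alpha$. We claim that
$$\alpha\,\mathbb L_hu(z)\le2g_h(z)+12D^2q\qquad\text{if }z\notin B_h\text{ and }g_h(z)<1.\tag{A.8}$$

By (A.5), $\mu_{a,h}(\mathbb L_hu)\le\beta/\alpha$. By Lemma B.2, the class of all functions $\mathbb L_hu$ has a uniform $1/T$-net of log-cardinality $O(D\log T)$. Lemma B.4 on this net gives, for all such $u$ at once,
$$\hat\mu_{a,h}(\mathbb L_hu)\le2\beta/\alpha+O(D\log T).$$
Together with (A.6), this shows that the projection of $\alpha w_u$ onto $\hat E$ lies in $\mathcal K$. The choice of $w_1,\dots,w_D$ then gives
$$\alpha\,\mathbb L_hu\le2\sum_n|f_n|+2R\alpha\|\hat\psi_h-\psi_h\|.$$
When $g_h<1$ we have $\sum_n|f_n|\le g_h+5D^2q$. This proves (A.8).

**Step III: planning for the bonus.** Start at a state $x$ at step $i'=i+\ell$. Imagine that a bell rings at step $h$ with probability $g_h(z_h)$. Call a trajectory *faulty* if it enters some $B_h$ with no ring before step $h$.

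Consider the first such entry. If $h<i'+\ell$, we use domination. Otherwise $z_{h-\ell}\notin B_{h-\ell}$ and $g_{h-\ell}(z_{h-\ell})<1$. From any such pair, (A.7) and (A.8) with $\alpha=1/q$ bound the chance of entering $B_h$ by $3A^\ell q$. So every admissible policy is faulty with probability at most
$$\zeta(x)=3HA^\ell q+A^\ell\sum_{h\ge i'}\mathbb P_\kappa(z_h\in B_h\mid x).$$

The recursion for $\tilde Q$ is approximate value iteration for the probability of a ring. Its error at step $h$ is at most $q^2$ off $B_h$ and at most $1$ on $B_h$. The error counts only if there was no earlier ring. By telescoping, every admissible $\pi$ satisfies
$$\mathbb P_\pi(\text{ring})\le\tilde V_{i'}(x)+H(q^2+\zeta)\le\mathbb P_{\rm greedy}(\text{ring})+2H(q^2+\zeta).$$

Now let $u$ be placed at a step $h\ge i+2\ell$, with $\mu_{a,h}(u)\le\beta$. Apply (A.8) at step $h-\ell$ with $\alpha=1$, and charge rings and faults separately. This gives
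$$\mathbb E_\pi[u(z_h)\mid x]\le(1+2A^\ell)\,\mathbb P_\pi(\text{ring})+\zeta(x)+12A^\ell D^2q.$$
Combine the last two displays, and use domination on steps $i,\dots,i'-1$. We obtain $V_i^u\lesssim q+\Phi$, where
$$\Phi(x)=\sum_{h\ge i'}\Big(\mathbb E_{\rm base}[g_h(z_h)\mid x_i=x]+\mathbb P_\kappa(z_h\in B_h\mid x_i=x)\Big).$$
For a sufficiently large $L\lesssim1$, it follows that $V_i^u\mathbf 1\{V_i^u>Lq\}\lesssim\Phi$.

Each value of $\sigma$ has probability at least $1/H$. Therefore
$$\sum_{a<s\le b}\mathbb E_s[\mathbf 1_{\rm active}\Phi(x_i^s)]\le H\sum_h(\mu_{b,h}-\mu_{a,h})(g_h+\mathbf 1_{B_h})\lesssim\beta.$$
The last step uses (A.7), the bonus test, and Lemma B.4 for $g_h$, which is fixed during the block. The hypothesis of the lemma gives $\mu_{a,h}(u)\le\beta$ for every block with $a<t$. Sum over these blocks and enlarge $L$. ∎

We now compose the explorers. Fix $t$, let $i_0=j\ell+1$, and define
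$$M_m(\cdot)=p_j\sum_{s\le t}\mathbb E_{\rho_s^m}[\,\cdot\mid x_1^s],\qquad S(u)=M_0\big(V_{i_0}^u(x_{i_0})\big).$$
All the policies $\rho^m$ agree with $\kappa$ before step $i_0$. We prove by induction on $m$ that, for all $h\ge i_0$ and all $u$,
$$M_m(u(z_h))\le\beta_m\quad\Longrightarrow\quad S(u)\le(H^2L)^m\beta_m.\tag{A.9}$$
For $m=0$ this holds because $\beta_0:=(H/q)^Jq^{-12}\lambda\ge T$.

Let $m\ge1$, and write $\bar V_i=V_i^u\mathbf 1\{V_i^u>Lq\}$ for $i_0\le i\le h$. Explorer $(m,i)$ satisfies the hypothesis of Lemma A.1. It is active with probability at least $p_j/H$, after a roll-in by $\rho^{m-1}$. Hence
$$M_{m-1}(\bar V_i(x_i))\le HL\beta_m=Lq\beta_{m-1}.$$
The draw $i=H+1$ likewise gives $M_{m-1}(u(z_h))\le Lq\beta_{m-1}$. Define
$$u_i=\min\{1,\mathbb P_i\bar V_{i+1}/(Lq)\}\quad(i_0\le i<h),\qquad u_h=\min\{1,u/(Lq)\}.$$
Each $u_i$, placed at step $i$, satisfies the hypothesis of (A.9) for $m-1$. We also have
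$$V_i^u\le\bar V_i+Lq\sum_{n=i}^hV_i^{u_n}.\tag{A.10}$$

To see (A.10), use backward induction on $i$. It is trivial where $V_i^u(x)>Lq$. Elsewhere, let $z=(x,a)$ with $a$ optimal. If $i=h$, then $V_h^u(x)=Lq\,u_h(z)$. If $i<h$, then $\mathbb P_i\bar V_{i+1}(z)\le V_i^u(x)\le Lq$, so $\mathbb P_i\bar V_{i+1}(z)=Lq\,u_i(z)$. Applying $\mathbb P_i$ to (A.10) at step $i+1$ completes this induction.

Take $i=i_0$ in (A.10) and apply $M_0$. There are at most $H$ terms, each at most $Lq(H^2L)^{m-1}\beta_{m-1}$. This proves (A.9).

Scaling $u$ down if necessary, (A.9) gives $S(u)\le(H^2L)^J(M_J(u(z_h))+\beta_J)$ for every $u$. Domination on the first $j\ell$ steps costs a further factor of at most $\Xi^J$. ∎

## B Auxiliary Results

### B.1 Low Rank of the Lookahead Features

The first lemma is a form of the little Grothendieck theorem (see Pisier, 2012). We include the classical proof.

**Lemma B.1.** Let $F$ be a measurable map from $\mathcal S$ to the unit ball of a separable Hilbert space. Then $\mathbb P_hF=W\phi$ for an operator with $\|W\|_{\rm HS}\le3R$.

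*Proof.* First let $F$ have finitely many coordinates $F_n$. For a standard Gaussian vector $\xi$, put $v_\xi=\|F\|\operatorname{sign}\langle\xi,F\rangle$. Then $\mathbb E[\xi_nv_\xi]=\sqrt{2/\pi}\,F_n$. Bessel's inequality and (2.1) give
$$\frac2\pi\sum_n\|\mathbb P_hF_n\|_{\mathcal H}^2=\sum_n\big\|\mathbb E[\xi_n\mathbb P_hv_\xi]\big\|_{\mathcal H}^2\le\mathbb E\|\mathbb P_hv_\xi\|_{\mathcal H}^2\le4R^2.$$
Let the number of coordinates grow, and take the $\mathbb P_hF_n$ as the rows of $W$. ∎

**Lemma B.2.** Fix a menu and a step $h\le H-\ell$.

(a) $\psi_h=W\phi$ for some $W$ with $\|W\|_{\rm HS}\le3R$.

(b) For $0\le u\le1$, we have $\mathbb L_hu=\langle w_u,\psi_h\rangle$ with $\|w_u\|_{\mathcal H}\le2R$.

(c) All vectors $\psi_h(z)$ lie within $T^{-2}$ of one subspace of dimension at most $D$.

*Proof.* Part (a) is Lemma B.1 with $F(x)=\mathbb E_\kappa[\phi(z_{h+k})\mid x_{h+1}=x]$. For (b), take $w_u=\mathbb P_{h+k}\bar u$, where $\bar u$ averages $u$ over the menu.

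For (c), Lemma B.1 gives $\mathbb E_\kappa[\phi(z_{n+1})\mid z_n]=W_n\phi(z_n)$ with $\|W_n\|_{\rm HS}\le3R$. Thus $\psi_h=W_{h+k-1}\cdots W_h\phi$. Remove the top $D/k$ singular components of $W_n$. The remainder $W_n'$ has operator norm at most $3R/\sqrt{D/k}\le T^{-2/k}$. So $\prod W_n'$ has norm at most $T^{-2}$. By telescoping, $\prod W_n-\prod W_n'$ has rank at most $D$. ∎

The next lemma is a volumetric argument in the spirit of the eluder dimension (Russo and Van Roy, 2013).

**Lemma B.3.** Let $v_1,\dots,v_T$ have norm at most one and lie within $T^{-2}$ of a subspace $E$ of dimension at most $D$. Fix $c\ge0$ and $\beta\ge1$. Call $(a,b]$ *surprising* if some $w$ with $\|w\|\le T$ satisfies
$$\sum_{s\le a}(|\langle w,v_s\rangle|-c)_+\le\beta,\qquad\sum_{s\le b}(|\langle w,v_s\rangle|-2Dc)_+>5D\beta.$$
Then there are at most $2D\log_2T$ disjoint surprising intervals.

*Proof.* Let $\mathcal C_t$ be the set of $w\in E$ with $\|w\|\le T$ and $\sum_{s\le t}(|\langle w,v_s\rangle|-c)_+\le2\beta$. These symmetric convex bodies decrease with $t$, and each contains the ball of radius $1/T$.

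Projecting a witness onto $E$ changes each sum by at most one. Its projection $w$ therefore satisfies $w\in\mathcal C_a$ and $w/(2D)\notin\mathcal C_b$. Choose a linear functional $\varphi$ with $\varphi(w)=1$ and $|\varphi|<1/(2D)$ on $\mathcal C_b$. The set
$$\tfrac1{2D}w+(1-\tfrac1{2D})\big(\mathcal C_a\cap\{\varphi\ge0\}\big)$$
and its negative are disjoint subsets of $\mathcal C_a\setminus\mathcal C_b$. Together they have at least half the volume of $\mathcal C_a$. So each surprising interval halves the volume, which can shrink by at most $T^{2D}$ in total. ∎

### B.2 Technical Lemmas

**Lemma B.4.** Let $X_t$ be adapted positive semidefinite operators of trace at most one on a separable Hilbert space. Let $\bar X_t$ be their conditional means, and put $\iota=2\log(3T/\delta)$. With probability at least $1-2\delta$, for all $t\le T$,
$$\sum_{s\le t}X_s\preceq2\sum_{s\le t}\bar X_s+\iota I,\qquad\sum_{s\le t}\bar X_s\preceq2\sum_{s\le t}X_s+\iota I.$$

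*Proof.* In finite dimension, Lieb's theorem gives $\mathbb E\operatorname{tr}e^{Y+X}\le\operatorname{tr}e^{Y+\log\mathbb Ee^X}$ for fixed $Y$ (see Tropp, 2011). Conditionally, $\log\mathbb Ee^{X_t}\preceq2\bar X_t$ and $\log\mathbb Ee^{-X_t}\preceq-\bar X_t/2$. So $\operatorname{tr}e^{Y_t}$ is a supermartingale for both $Y_t=\sum_{s\le t}(X_s-2\bar X_s)$ and $Y_t=\sum_{s\le t}(\bar X_s/2-X_s)$.

The negative part of $Y_t$ has trace at most $2T$. Hence $\operatorname{tr}(e^{Y_t}-I)+2T+1$ is a supermartingale that starts at $2T+1$ and dominates $e^{\lambda_{\max}(Y_t)}$. Apply Ville's inequality. The bound does not involve the dimension, so it passes to the limit along increasing coordinate projections. ∎

**Lemma B.5.** Let $y_t=W\phi_t+\xi_t$ be scalar or Hilbert-valued, where $\|W\|_{\rm HS}\le3R$. Suppose that each $\phi_t$ is predictable and is either a feature vector or zero. Suppose that $\xi_t$ is a martingale difference with $\|\xi_t\|\le2$. Put $B=R^2\lambda+\log(1/\delta)$. With probability at least $1-2\delta$, the following hold.

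(a) For every $t\le T$, the fit $\hat W_t$ satisfies $\sum_{s\le t}\|(\hat W_t-W)\phi_s\|^2=O(B)$.

(b) In the scalar case, write $W=w^\top$, let $w_t$ be the ridge estimate, and fix a partition of $(0,T]$ into intervals $(a,b]$. Then
$$\sum_t\langle w_{t-1}-w,\phi_t\rangle^2+\lambda\max_t\|w_t\|^2+\lambda\sum_{(a,b]}\|w_b-w_a\|^2=O(B).$$

*Proof.* Let $\Lambda_t=\lambda I+\sum_{s\le t}\phi_s\phi_s^\top$ and $\omega_t=\phi_t^\top\Lambda_{t-1}^{-1}\phi_t\le1$. Then
$$\sum_t\omega_t\le2\sum_t\log(1+\omega_t)\le4\Gamma(T,\lambda)\le4\lambda.$$
Within an interval $(a,b]$, define
$$S_t=\sum_{a<s\le t}\xi_s\phi_s^\top,\qquad Z_t=\operatorname{tr}(S_t\Lambda_t^{-1}S_t^\top),\qquad\chi_t=S_{t-1}\Lambda_{t-1}^{-1}\phi_t.$$
As in Dani et al. (2008), the Sherman–Morrison formula gives
$$Z_t-Z_{t-1}=\frac{-\|\chi_t\|^2+2\langle\chi_t,\xi_t\rangle+\omega_t\|\xi_t\|^2}{1+\omega_t}.$$
By Hoeffding's lemma and Ville's inequality, with probability $1-\delta$ the middle terms sum, at all times, to at most $\frac12\sum_t\|\chi_t\|^2/(1+\omega_t)+16\log(1/\delta)$. Therefore
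$$\sum_{(a,b]}Z_b+\sum_t\|\chi_t\|^2=O(B).\tag{B.1}$$
We use this for the given partition and for the trivial one. For the trivial partition we also get $Z_t=O(B)$ at every $t$.

For (a), let $\mathcal E$ be the squared error. Optimality of the fit and Cauchy–Schwarz give $\mathcal E\le2\sqrt{Z_t(\mathcal E+36R^2\lambda)}$. Hence $\mathcal E=O(B)$.

For (b), treat $S_t$ as a vector. For any $v$, Sherman–Morrison gives
$$v^\top(\Lambda_a^{-1}-\Lambda_b^{-1})v=\sum_{a<t\le b}\frac{(v^\top\Lambda_{t-1}^{-1}\phi_t)^2}{1+\omega_t}.\tag{B.2}$$
For the trivial partition, $w_t-w=\Lambda_t^{-1}(S_t-\lambda w)$, which bounds $\lambda\|w_t\|^2$. Put $e_t=\langle w_{t-1}-w,\phi_t\rangle$. Then (B.1), and (B.2) with $v=\lambda w$, give $\sum_te_t^2=O(B)$.

On an interval $(a,b]$ of the given partition, let $v=\Lambda_a(w_a-w)$. Then $w_t-w=\Lambda_t^{-1}(v+S_t)$, so
$$w_b-w_a=\Lambda_b^{-1}S_b-(\Lambda_a^{-1}-\Lambda_b^{-1})v,\qquad v^\top\Lambda_{t-1}^{-1}\phi_t=e_t-\chi_t.$$
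Since $0\preceq\Lambda_a^{-1}-\Lambda_b^{-1}\preceq I/\lambda$, (B.2) yields
$$\lambda\|w_b-w_a\|^2\le2Z_b+2\sum_{a<t\le b}(e_t-\chi_t)^2.$$
Sum over the partition and apply (B.1). ∎
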